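# Geodesic energy tests need convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The manifold energy test compares two samples through shortest-path distances, and its guarantee against all alternatives rests on these distances having negative type. We study when this holds if the support of the data has a boundary, as it does under bounded ambient noise. We prove a converse to Schoenberg's theorem: the geodesic distance of a Lipschitz domain in $\mathbb R^p$, $p\ge3$, has negative type if and only if the domain is convex. Similarly, a Riemannian manifold with boundary of dimension at least three is locally of negative type if and only if its boundary is convex. One non-convex point of a smooth boundary also rules out every power of the distance, and the Gaussian, Laplace and Matérn kernels at every bandwidth. Consequently, on a compact full-dimensional support the test is consistent against all alternatives exactly when the support is convex, in which case it reduces to the Euclidean energy test. Otherwise its power tends to zero against some smooth alternatives. We also prove the conjecture of Chu and Dai on consistency under Gaussian noise.

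**Keywords and phrases:** Convexity, energy distance, geodesic distance, manifold data, negative type, permutation test.

## 1. Introduction

Given independent samples from two distributions $\mu$ and $\nu$, the energy test [2, 22] rejects $H_0:\mu=\nu$ when distances between the samples exceed distances within them on average. For Euclidean distance, the population version of this excess is positive whenever $\mu\ne\nu$. The underlying inequality, known as negative type, goes back to Schoenberg [20].

When data concentrate near a curved set, it is natural to measure distances along that set. Chu and Dai [6] do so by inserting the ISOMAP graph distance [23] into the energy statistic. On a closed manifold, they prove consistency against every alternative with positive geodesic energy distance. They leave open when positivity holds. For noisy data, they conjecture that the test remains consistent if the graph distance converges to a metric of strong negative type. Boundaries are central to both questions. Three of their examples (the swiss roll, the S-surface and the fish bowl) have one, and bounded noise turns any compact manifold into a full-dimensional set with a boundary.

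Strong negative type is known for separable Hilbert spaces, real hyperbolic spaces and open hemispheres [14, 15, 16]. The published obstructions on manifolds that we know of are of two kinds. The first concerns the squared distance, which has negative type only on flat spaces [10]. The second is global and uses closed geodesics or symmetry [9, 11, 12, 13, 24, 25]. Neither decides whether the geodesic distance of a slightly dented ball has negative type. In the plane, dents are harmless: by Chalopin, Chepoi and Naves [4], every simple polygon has negative type. In geostatistics, examples show that covariance functions can become invalid under non-Euclidean distances [7].

We show that from dimension three on, every dent destroys negative type. Theorem 3.1 proves this for Riemannian manifolds with smooth boundary, simultaneously for essentially all increasing transformations of the distance. Theorem 3.2 proves it for Euclidean domains with rough, possibly fractal, boundary. It also shows that in dimension at least six, a non-convex Lipschitz domain carries no nonconstant continuous positive definite function of geodesic distance. Theorems 3.3 and 3.4 give the consequences for the test. Under Gaussian noise the conjectured consistency holds, because the graph distance converges to the Euclidean distance. Under bounded noise with Lipschitz support, the hypothesis of the conjecture holds only if the limit is Euclidean.

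A simple example shows the mechanism. On each side of a smooth dent in a $d$-dimensional body, place a stack of parallel plates with width of order $L$ and spacing of order $L^2$. Assign the plates alternately to the two samples, with binomial weights. The Euclidean energy distance of this configuration is $O(L^{d+1})$. Arrange the stacks so that only the two lowest plates, both in the first sample, are hidden from each other. The detour around the dent adds a term of order $L^3$ to the within-sample distance. For $d\ge3$ and small $L$, the geodesic energy distance is therefore negative.

## 2. Methods

### 2.1. Background: energy distance and negative type

For a continuous symmetric kernel $K$ vanishing on the diagonal, put

$$\mathcal E_K(\eta)=-\iint K\,d\eta\,d\eta,\qquad D_K(\mu,\nu)=\mathcal E_K(\mu-\nu).$$

The kernel has *negative type* if $\mathcal E_K(\eta)\ge0$ for all finitely supported signed measures $\eta$ of total mass zero. By continuity, the same then holds for compactly supported $\eta$. It has *strong negative type* if $D_K(\mu,\nu)>0$ for all distinct probability measures with finite first moments.

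If $K$ has negative type, then $\sqrt K$ satisfies the triangle inequality and $e^{-K}$ is positive definite [20]. For Euclidean distance on $\mathbb R^p$ and $\eta$ of mass zero [22],

$$\mathcal E_{|\cdot|}(\eta)=c_p\int|\hat\eta(\xi)|^2|\xi|^{-p-1}\,d\xi,\qquad c_p>0. \tag{1}$$

**Definition 2.1.** A function $\psi:[0,\infty)\to[0,\infty)$ is *admissible* in dimension $d$ if it is continuous, nondecreasing and vanishes exactly at $0$. When $d=3$, we also require $\psi(t)=O(t^\theta)$ as $t\to0$ for some $\theta>0$.

All positive powers are admissible. So is $\varphi(0)-\varphi$ for the Gaussian, Laplace and Matérn profiles $\varphi$. If $\varphi$ applied to a metric is positive definite, then $\varphi(0)-\varphi$ applied to that metric has negative type.

### 2.2. Our setting: data whose support has a boundary

The geodesic distance $\rho(x,y)$ on $\mathcal M$ is the infimum of the lengths of rectifiable paths in $\mathcal M$ from $x$ to $y$. We consider two kinds of $\mathcal M$.

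The first is a connected $C^\infty$ Riemannian manifold of dimension $d$ with $C^\infty$ boundary. Near a boundary point $o$, extend the metric smoothly across the boundary and let $\bar\rho$ be the distance of the extension. In suitable normal coordinates $x=(\bar x,x_d)$ at $o$,

$$\mathcal M=\{x_d\ge h(\bar x)\},\qquad h(0)=0,\quad\nabla h(0)=0. \tag{2}$$

The boundary is *convex* if the second fundamental form $\nabla^2h(0)$ is positive semidefinite at every $o$.

The second is a *domain*, meaning a closed subset of $\mathbb R^p$ whose interior is connected and dense in it. A domain is *porous* if, for each boundary point $o$, there are $c>0$ and points $q_j\to o$, $q_j\ne o$, such that the balls $B(q_j,c|q_j-o|)$ miss $\mathcal M$. Lipschitz domains, polyhedra and many domains with fractal boundary are porous.

We now recall the test of [6]. Let $Z_1,\dots,Z_N$, $N=n+m$, be the pooled sample formed from $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. Join two observations by a segment when their Euclidean distance is at most $r$, and let $\hat\rho$ be the shortest-path distance in this graph. With weights $\omega_i=1/n$ on the first sample and $\omega_i=-1/m$ on the second, the statistic is

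$$\hat T_{nm}=-\sum_{i,j}\omega_i\omega_j\,\hat\rho(Z_i,Z_j).$$

Permuting the weights uniformly at random gives $\hat T_\pi$. The test rejects if $P(\hat T_\pi\ge\hat T_{nm}\mid Z_1,\dots,Z_N)\le\alpha$, where $\alpha\in(0,1)$. It may be defined arbitrarily when the graph is disconnected.

## 3. Theoretical results

### 3.1. Notations

We write $|\cdot|$ for the Euclidean norm, $e_1,e_2,\dots$ for coordinate vectors, and $s_-=\max(-s,0)$. A hat on a function or measure denotes its Fourier transform. Positive constants $c,C$ may change from line to line and do not depend on the parameters being sent to a limit.

### 3.2. Negative type and convexity

**Theorem 3.1.** *Let $\mathcal M$ be a smooth Riemannian manifold with boundary, of dimension $d\ge3$. The following are equivalent.*

*(a) The boundary is convex.*

*(b) Every point has a neighborhood on which $\rho$ has strong negative type.*

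*(c) Every point has a neighborhood on which $\psi\circ\rho$ has negative type for some admissible $\psi$.*

The thin plates in the proof are modeled on the Knapp examples of Fourier analysis; see [21].

*Proof.* Lemma A.2 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that (c) holds and that convexity fails at $o$. Use the coordinates (2), rotated so that $h(te_1)=-\kappa t^2+O(t^3)$ with $\kappa>0$.

The neighborhood of $o$ given by (c) contains a minimizing segment of some length $t_0>0$. Subdivide it and use the triangle inequality for $\sqrt{\psi\circ\rho}$ to obtain

$$\psi(s)\le(1+s/t)^2\psi(t),\qquad 0\le s\le t_0,\ t>0. \tag{3}$$

In particular, $\psi(t)\ge ct^2$ for small $t$. We will contradict this bound.

*Step 1: the plates.* Fix $\beta>0$ so small that, for all small $L$,

$$|h(L(te_1+v))+\kappa t^2L^2|\le\kappa L^2/20,\qquad|t|\le1,\ |v|\le2\beta. \tag{4}$$

Let $\chi$ be a smooth probability density on $\mathbb R^{d-1}$ that is positive exactly on the open ball $B(0,\beta)$. Put $k=d+2$. For $0\le j\le k$, let $\pi_j^\pm$ be the probability measure with density $L^{1-d}\chi(\bar x/L\mp e_1)$ on the hyperplane $x_d=(2j-\frac12)\kappa L^2$. By (4), these plates lie in the interior of $\mathcal M$. The measure

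$$\eta=\sum_{j=0}^k(-1)^j\binom kj(\pi_j^-+\pi_j^+)$$

has mass zero.

*Step 2: only one pair of plates is obstructed.* The Christoffel symbols are $O(L)$ at distance $O(L)$ from $o$. Hence the $\bar\rho$-geodesic between two points of the plates stays within $O(L^3)$ of the straight segment.

If both points are on the same side, (4) shows that the segment lies at least $\kappa L^2/5$ above the graph of $h$. Suppose next that they are on opposite sides and not both on lowest plates, say with the right one on a plate $j\ge1$. Parametrize the segment by $t\in[-1,1]$. Its last coordinate is at least $(t+\frac12)\kappa L^2$, so its height above the graph is at least

$$(t^2+t+\tfrac12-\tfrac1{20})\kappa L^2\ge\kappa L^2/5.$$

In these cases the geodesic lies in $\mathcal M$, and $\rho=\bar\rho$.

Now let $x$ and $y$ lie on $\pi_0^-$ and $\pi_0^+$. Their $\bar\rho$-geodesic crosses $\{z_1=0\}$ at a point $z^*$ with last coordinate $-\kappa L^2/2+O(L^3)$. By (4), the ball $B(z^*,\kappa L^2/4)$ misses $\mathcal M$.

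Consider $\Theta(z)=\bar\rho(x,z)+\bar\rho(z,y)$ on the disc $\{z_1=0,\ |z|\le10L\}$. After dilation by $1/L$, this function is $C^2$-close to its Euclidean counterpart, so its Hessian on the disc is at least $c/L$. Its minimum is $\Theta(z^*)=\bar\rho(x,y)$. Every path in $\mathcal M$ from $x$ to $y$ of length at most $4L$ crosses the disc outside $B(z^*,\kappa L^2/4)$. Therefore

$$\rho(x,y)\ge\bar\rho(x,y)+c_1L^3$$

for a constant $c_1>0$.

*Step 3: a functional inequality.* By Step 2 and negative type,

$$0\le\mathcal E_{\psi\circ\rho}(\eta)=\mathcal E_{\psi\circ\bar\rho}(\eta)-2\iint\{\psi(\rho)-\psi(\bar\rho)\}\,d\pi_0^-\,d\pi_0^+.$$

Lemma A.1 bounds the first term on the right by $CL^{d-1}\psi(L^2)$.

Under $\pi_0^-\otimes\pi_0^+$, the variable $\bar\rho/L$ has density at least $c$ on $[2-2\gamma,2+2\gamma]$, where $\gamma=\beta/8$. To see this, restrict $\bar x/L+e_1$ and $(y_2,\dots,y_{d-1})/L$ to balls of radius $\beta/10$. As $y_1/L$ runs over $[1-\beta/2,1+\beta/2]$, the variable covers that interval with derivative between $1/2$ and $2$.

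Since $\psi$ is nondecreasing, the double integral is at least

$$\frac cL\int_{(2-2\gamma)L}^{(2+2\gamma)L}\{\psi(t+c_1L^3)-\psi(t)\}\,dt\ \ge\ cL^2\{\psi((2+\gamma)L)-\psi((2-\gamma)L)\}.$$

Thus, for all small $L$,

$$\psi((2+\gamma)L)-\psi((2-\gamma)L)\le CL^{d-3}\psi(L^2). \tag{5}$$

*Step 4: iteration.* Suppose $\psi(t)=O(t^\theta)$, with $\theta\ge0$ and $d-3+2\theta>0$. Sum (5) along a geometric sequence of values of $L$ with ratio $(2-\gamma)/(2+\gamma)$. The left side telescopes, and we obtain $\psi(t)=O(t^{d-3+2\theta})$. We may start with $\theta=0$ if $d\ge4$, and with the exponent in Definition 2.1 if $d=3$. After finitely many repetitions the exponent exceeds $2$, which contradicts $\psi(t)\ge ct^2$. □

By Lemma A.3, a smooth domain with convex boundary is a convex set. Theorem 3.1 therefore gives a global characterization for smooth domains. The next theorem removes smoothness.

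**Theorem 3.2.** *Let $\mathcal M$ be a domain in $\mathbb R^p$.*

*(a) Suppose that $p\ge3$ and $\mathcal M$ is porous. Then $\rho$ has negative type on the interior of $\mathcal M$ if and only if $\mathcal M$ is convex. In that case it has strong negative type on $\mathcal M$.*

*(b) Suppose that $p\ge6$ and $\mathcal M$ is Lipschitz and not convex. If $\varphi$ is continuous and $\varphi\circ\rho$ is positive definite, then $\varphi\circ\rho$ is constant.*

For (a), we magnify the domain transversally to a line that grazes the boundary, so that the complement becomes a thin screen. Negative type forces paths through the screen to be unique. As in the Bunt–Motzkin theorem on nearest points, this makes the passable part of the screen convex. The screen then has a straight edge, which we show to be impossible.

*Proof.* (a) If $\mathcal M$ is convex, then $\rho$ is Euclidean and (1) applies. Suppose that $\mathcal M$ is not convex and that $\rho$ has negative type on its interior.

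Write points as $(t,z)$, with $z=(z',z_p)\in\mathbb R^{p-2}\times\mathbb R$. By Lemma A.3, after a similarity we have $0\in\partial\mathcal M$ and

$$\{(t,z)\in B(0,10):\ z_p>-\kappa t^2+\kappa'|z'|^2\}\subset\operatorname{int}\mathcal M \tag{6}$$

for some $\kappa,\kappa'>0$.

Lemma A.4 provides a sequence $\varepsilon\to0$ and a lower semicontinuous function $W:\mathbb R^{p-1}\to[0,\infty]$. This function vanishes on $\{v_p\ge0\}$ and is infinite on some open ball. For $a,b\in[1,2]$ and $x,y\in\mathbb R^{p-1}$,

$$\frac{\rho((-a,\varepsilon x),(b,\varepsilon y))-a-b}{\varepsilon^2}\longrightarrow\frac{|x-y|^2}{2(a+b)}+w_\tau\Big(\frac{bx+ay}{a+b}\Big) \tag{7}$$

boundedly on bounded sets, where

$$\tau=\frac{ab}{a+b},\qquad w_\tau(z)=\min_v\Big\{\frac{|z-v|^2}{2\tau}+W(v)\Big\}.$$

Let $V_\tau(z)$ be the set of minimizers. These sets are nonempty and locally uniformly bounded, and they have closed graph in $(\tau,z)$. Consequently $w$ is locally Lipschitz in $(\tau,z)$, and its directional derivative in $z$ is

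$$w_\tau'(z;u)=\min_{v\in V_\tau(z)}(z-v)\cdot u/\tau. \tag{8}$$

*Step 1: a scale-invariant inequality.* Call $f(a,x)$ a *test function* if it is bounded, measurable and compactly supported in $[1,2]\times\mathbb R^{p-1}$, with $\int f\,dx=0$ and $\int xf\,dx=0$ for every $a$. Taking the Fourier transform in $x$, put

$$\|f\|_*^2=\int_1^2\!\!\int|\hat f(a,\xi)|^2|\xi|^{-p-1}\,d\xi\,da<\infty.$$

Push $f\,da\,dx$ forward by $(a,x)\mapsto(-a,\varepsilon x)$. For small $\varepsilon$, the resulting measure is supported in a convex subset of the interior, where $\rho$ is Euclidean. In (1), drop the first frequency coordinate from $|\xi|$ and apply Plancherel's theorem in that coordinate. This bounds the energy of the measure by $C\varepsilon^2\|f\|_*^2$.

Treat a second test function $g(b,y)$ in the same way on the side $t>0$. Apply the Cauchy–Schwarz inequality for $\mathcal E_\rho$, divide by $\varepsilon^2$ and use (7). The moment conditions remove the terms $a+b$ and $|x-y|^2/(2(a+b))$, leaving

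$$\Big|\int w_\tau\Big(\frac{bx+ay}{a+b}\Big)f(a,x)g(b,y)\,da\,dx\,db\,dy\Big|\le C\|f\|_*\|g\|_*. \tag{9}$$

*Step 2: for some $\tau$, every $V_\tau(z)$ is a singleton.* Suppose not, and write $\tau(b)=b/(1+b)$. For each integer $j$, consider the pairs $(b,z)$ with $b\in[1,2]$, $|z|\le j$ and $\operatorname{diam}V_{\tau(b)}(z)\ge1/j$. They form a compact set, and for some $j$ its projection $E\subset[1,2]$ has positive measure. For $b\in E$, let $z(b)$ be the lexicographically least point in the fiber. This choice is bounded and measurable.

Choose a nonzero radial $\phi\in C_c^\infty(\mathbb R^{p-1})$ with $\hat\phi\ge0$, and put $H_s(x)=s^{1-p}(\Delta\phi)(x/s)$. For small $s,\gamma>0$, take

$$f=\gamma^{-1}1_{[1,1+\gamma]}(a)H_s(x),\qquad g=1_E(b)H_s\big(y-(1+b)z(b)\big).$$

Then $\|f\|_*\|g\|_*\le C\gamma^{-1/2}s^2$. Replacing $a$ by $1$ in the kernel of (9) changes the integral by $O(\gamma)$. After this replacement, the integral divided by $s$ converges as $s\to0$ to

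$$\int_E\int w'_{\tau(b)}(z(b);u)\,G_b(u)\,du\,db. \tag{10}$$

Here $G_b$ is the radial function with

$$\hat G_b(\xi)=\hat H_1\Big(\frac{b\xi}{1+b}\Big)\hat H_1\Big(\frac{\xi}{1+b}\Big)\ge0.$$

The inner integral in (10) is the mean of $w'_{\tau(b)}(z(b);\cdot)$ over the unit sphere, multiplied by

$$\int|u|G_b(u)\,du=-c\int\hat G_b(\xi)|\xi|^{-p}\,d\xi<0.$$

The spherical mean is also negative, since (8) is a minimum of at least two distinct linear functions. Hence (10) is positive, and (9) gives $cs\le C(\gamma+\gamma^{-1/2}s^2)$ for small $s$. Taking $\gamma=s^{4/3}$ yields a contradiction.

*Step 3: the screen has a straight edge.* For the $\tau$ found in Step 2, the convex function

$$\Phi(z)=\tfrac12|z|^2-\tau w_\tau(z)=\sup_v\{z\cdot v-\tfrac12|v|^2-\tau W(v)\}$$

is differentiable, with $V_\tau(z)=\{\nabla\Phi(z)\}$. Its convex conjugate satisfies $\Phi^*\le\frac12|\cdot|^2+\tau W$. By [18, Theorems 23.4 and 23.5],

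$$\operatorname{int}\{\Phi^*<\infty\}\subset\nabla\Phi(\mathbb R^{p-1})\subset\{W<\infty\}\subset\{\Phi^*<\infty\}.$$

The first set is open and convex, contains $\{v_p>0\}$ and misses a ball. It is therefore a half-space $\{v_p>-c_0\}$. Hence $W=\infty$ on $\{v_p<-c_0\}$, and for every $\tau$,

$$(z_p+c_0)_-^2\le2\tau w_\tau(z)\le(z_p)_-^2.$$

Replacing $f(a,x)$ by $R^{1-p}f(a,x/R)$ multiplies $\|f\|_*$ by $R$. So (9) also holds for $R^{-2}w_\tau(R\,\cdot)$, with the same constant. Letting $R\to\infty$, we find that it holds for the kernel

$$\frac\tau2\Big(\frac{x_p}a+\frac{y_p}b\Big)_-^2.$$

*Step 4: a straight edge is impossible.* The $2p$-th derivative of $s_-^2$ is a nonzero distribution. We can therefore choose $F,G$, each the $p$-th derivative of a function in $C_c^\infty(\mathbb R)$, with $\iint(s+s')_-^2F(s)G(s')\,ds\,ds'\ne0$. Let $\chi_R$ be the uniform probability density on a ball of radius $R$ in $\mathbb R^{p-2}$, and take

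$$f=\chi_R(x')\,a^{-1}F(x_p/a),\qquad g=\chi_R(y')\,b^{-1}G(y_p/b).$$

For the kernel in Step 3, the left side of (9) is a positive number independent of $R$. Since $|\xi|\ge|\xi_p|$, the right side is at most $C\|\chi_R\|_2^2=CR^{2-p}$. As $p\ge3$, this is a contradiction.

(b) By Rudin's theorem [19], a continuous radial positive definite function on a Euclidean ball extends to one on $\mathbb R^p$. Applying this to a ball in $\mathcal M$ gives

$$\varphi(|x|)=\int e^{ix\cdot\xi}\,\Lambda(d\xi),\qquad|x|<t_0,$$

with $\Lambda$ finite, positive and rotation invariant. The characteristic function $J(|x|)$ of the uniform law on the unit sphere has $sJ'(s)$ bounded, so $\varphi$ is $C^1$ on $(0,t_0)$.

If $\varphi$ is constant near zero, the feature map of $\varphi\circ\rho$ is locally constant, hence constant, and we are done. Otherwise there are arbitrarily small $t>0$ with $\varphi'(t)\ne0$. For such a $t$, put $y=(-t/2,0)$ and $x_0=(t/2,0)$ in the coordinates of Lemma A.3. These points are interior, and the segment between them lies in $\mathcal M$ and touches the boundary. On a small ball $B$ centered at $x_0$, define

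$$F(x)=\varphi(\rho(x,y))-\varphi(|x-y|).$$

Since $\rho$ is Euclidean on $B$, Cauchy–Schwarz for the two kernels gives $|\int Fg|^2\le C\int|\hat g|^2\,d\Lambda$ for $g\in L^2(B)$.

The average of $|\hat g|^2$ on a sphere of radius $R$ is at most $CR^{1-p}\|g\|_2^2$. Indeed, $|\hat g|^2\le C|\hat g|^2*|\hat\chi|$ for a smooth cutoff $\chi$ equal to one on $B$, and the surface integrals of $|\hat\chi|$ over all spheres are uniformly bounded.

Let $\Delta_\varepsilon^p$ be the $p$-th forward difference with step $\varepsilon e$, where $e$ is a unit vector. Its Fourier multiplier is at most $\min(2,\varepsilon|\xi|)^p$ in absolute value. By duality and dominated convergence,

$$\|\Delta_\varepsilon^pF\|_{L^2(\frac12B)}^2\le C\int\min(1,\varepsilon|\xi|)^{2p}|\xi|^{1-p}\,\Lambda(d\xi)=o(\varepsilon^{p-1}). \tag{11}$$

Choose $e$ so that, near the origin, $\mathcal M$ is the region above a Lipschitz graph in direction $e$. Let $\Gamma(x)$ be the least signed height above this graph along the segment $[y,x]$. Then $\Gamma$ is continuous and $\Gamma(x_0)=0$. For $B$ small, the least height is attained away from $y$. Hence $\Gamma(x+se)\ge\Gamma(x)+cs$ for $s\ge0$, within $B$. Every line parallel to $e$ that passes close enough to $x_0$ therefore crosses $\{\Gamma=0\}$ exactly once in $\frac14B$. At and above the crossing, $F=0$.

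Suppose $x$ lies between $\varepsilon/2$ and $\varepsilon$ below the crossing. Then $[y,x]$ passes through the center of a ball of radius $c\varepsilon$ that misses $\mathcal M$, and so

$$c\varepsilon^2\le\rho(x,y)-|x-y|\le2\varepsilon.$$

It follows that $|\Delta_\varepsilon^pF(x)|=|F(x)|\ge c\varepsilon^2$. Such points fill a volume of at least $c\varepsilon$, so the left side of (11) is at least $c\varepsilon^5$. This contradicts $p\ge6$. □

### 3.3. Asymptotic results

We use the following conditions. The last two are those of [6].

(A1) $\mathcal M\subset\mathbb R^p$ is compact. It is either a connected smooth submanifold with boundary of dimension $d\ge3$, or a Lipschitz domain with $d=p\ge3$.

(A2) $\mu$ and $\nu$ have bounded densities on $\mathcal M$. For some $d'<3d/2$, both give mass at least $ct^{d'}$ to $B(x,t)$ for all $x\in\mathcal M$ and $t\le1$.

(A3) $r=c(\max_i\min_{j\ne i}|Z_i-Z_j|)^{2/3}$ for a constant $c>0$.

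(A4) $N\to\infty$ and $n/N\to\lambda\in(0,1)$.

Condition (A2) holds for continuous positive densities. It also allows some decay at the boundary, which is needed for bounded noise (Section 4).

**Theorem 3.3.** *Suppose that (A1)–(A4) hold.*

*(a) Suppose that $\mathcal M$ is a non-convex domain or a manifold with non-convex boundary. There is a smooth function $q$, with zero integral and compact support in the interior, such that the power tends to zero whenever the two densities differ by a nonzero multiple of $q$. If the boundary is smooth, the same conclusion holds with $\hat\rho$ replaced by $\psi\circ\hat\rho$, for any admissible $\psi$ and a suitable $q$.*

*(b) Suppose that $\mathcal M$ is a domain. The test is consistent against all $\mu\ne\nu$ satisfying (A2) if and only if $\mathcal M$ is convex. In that case $\hat\rho$ converges uniformly, in probability, to the Euclidean distance.*

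*Proof.* We first show that $\hat\rho$ converges to $\rho$, by the usual chaining argument [1, 3]. Suppose that every point of a set $G$ is within $\delta\le r/4$ of an observation. Take a path in $G$ of length $l$ joining $Z_i$ to $Z_j$. Cut it into pieces of length at most $r/2$ and move the cut points to nearby observations. This gives

$$\hat\rho(Z_i,Z_j)\le(1+4\delta/r)\,l. \tag{12}$$

For $G=\mathcal M$, (A2) and a covering argument allow $\delta=O_P((\log N/N)^{1/d'})$. The largest nearest-neighbor distance is then at most $3\delta$. With probability tending to one it is at least $(N\log N)^{-1/d}$, because the densities are bounded. Hence $r\to0$ and $\delta/r\to0$ in probability.

Conversely, polygonal paths of bounded length, with vertices in $\mathcal M$ and edge lengths tending to zero, have subsequences converging to paths in $\mathcal M$. Length is lower semicontinuous and $\rho$ is continuous. Together with (12), this shows that

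$$\max_{i,j}|\hat\rho(Z_i,Z_j)-\rho(Z_i,Z_j)|=o_P(1).$$

By the law of large numbers, $\hat T_{nm}\to D_\rho(\mu,\nu)$ in probability.

The permuted weights are $O(1/N)$, exchangeable and sum to zero. Thus

$$(N-3)E(\omega_1\omega_2\omega_3\omega_4)=-3E(\omega_1^2\omega_2\omega_3)=O(N^{-4}).$$

Expanding the square gives $E(\hat T_\pi^2\mid Z_1,\dots,Z_N)\le CN^{-1}\max\hat\rho^2=o_P(1)$. The power therefore tends to one if $D_\rho(\mu,\nu)>0$, and to zero if $D_\rho(\mu,\nu)<0$. The same argument applies to $\psi\circ\hat\rho$.

In case (a), Theorem 3.1 or 3.2(a) gives a finitely supported measure with mass zero and negative energy. Moving its atoms into the interior and smoothing them gives $q$. For (b), necessity follows from (a) by perturbing the uniform density, and sufficiency follows from (1). □

We now turn to the Gaussian noise model in the conjecture of [6]. The hypothesis on $\mu$ and $\nu$ below holds under the assumptions of that paper. We do not assume that $\hat\rho$ converges.

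**Theorem 3.4.** *Let $\mu\ne\nu$ be compactly supported in $\mathbb R^p$, with $C^{-1}\mu\le\nu\le C\mu$. Add independent $N(0,\sigma^2I)$ noise to each observation, with $p$ and $\sigma>0$ fixed. Under (A3) and (A4),*

$$N^{-2}\sum_{i,j}\big|\hat\rho(Z_i,Z_j)-|Z_i-Z_j|\big|=o_P(1), \tag{13}$$

*and the power of the test tends to one.*

*Proof.* Rescale so that $\sigma=1$ and the latent supports lie in $B(0,R)$. The density $f$ of a noisy observation from the first sample satisfies $|\nabla\log f(x)+x|\le R$. The density for the second sample satisfies the same bound and is within constant factors of $f$. Put $\ell=\sqrt{\log N}$. With probability tending to one, all observations lie in $B(0,2\ell)$. The choice of scales below is guided by Penrose's results for normal samples [17].

We first bound $r$ from below. The first coordinate $\xi_i$ of $Z_i$ has a density whose logarithmic derivative is at most $|t|+R$ in absolute value. Its hazard rate is therefore at most $C(1+|t|)$. Put $M_i=\max_{j\ne i}\xi_j$. On $\{|M_i|\le2\ell\}$, for $\gamma\le1$,

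$$P(M_i<\xi_i\le M_i+\gamma\mid M_i)\le C\ell\gamma\,P(\xi_i>M_i\mid M_i).$$

Take expectations, sum over $i$ and set $\gamma=\ell^{-6/5}$. With probability tending to one, the two largest first coordinates differ by more than $\gamma$, and so $r\ge c\ell^{-4/5}$.

Next, let

$$G=\{x:\ |x|\le2\ell,\ f(x)\ge N^{-1}\ell^{-p-1}\},\qquad\delta=\ell^{-9/10}.$$

The expected number of observations in $B(0,2\ell)\setminus G$ is $O(1/\ell)$. For large $N$ we have $f\ge N^{-2/3}$ on $B(0,\ell)$, and $f$ decreases along rays outside $B(0,R)$. Hence $G$ contains $B(0,\ell)$ and is star-shaped about the origin.

Every $x\in G$ is within $\delta$ of a point $x^*$ with $f(x^*)\ge N^{-1}\ell^{-p-1}e^{\delta\ell/2}$. Indeed, take $x^*=x$ if $|x|\le\ell$, and otherwise move $x$ radially inward by $\delta$. In a fixed grid of side $1/\ell$, the cube containing $x^*$ has expected count at least $c\ell^{-2p-1}\exp(\ell^{1/10}/2)$. There are $O(\ell^{2p})$ such cubes, so all are occupied with probability tending to one. Every point of $G$ is then within $2\delta=o(r)$ of an observation.

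By (12), the graph is connected and $\hat\rho(Z_i,Z_j)\le2(|Z_i|+|Z_j|)$. When both points lie in $B(0,\ell)$, (12) gives $\hat\rho(Z_i,Z_j)\le(1+o(1))|Z_i-Z_j|$. Always $\hat\rho(Z_i,Z_j)\ge|Z_i-Z_j|$. Since the observations are integrable, (13) follows.

By (13), the statistic differs from the Euclidean energy statistic by $o_P(1)$, uniformly over permutations. The permuted Euclidean statistic is nonnegative and has conditional mean $O_P(1/N)$. The unpermuted one converges to the energy distance between the noisy laws. This limit is positive by (1), because the Gaussian characteristic function has no zeros. □

## 4. Examples

*Bounded noise.* Let $\mathcal M_0\subset\mathbb R^p$, $p\ge3$, be a connected closed smooth submanifold of dimension $1\le d_0<p$, carrying a continuous positive density. Add noise uniform on a ball of radius $\sigma$ smaller than the reach. The support is a smooth tube that deformation retracts onto $\mathcal M_0$, so it is not convex. Hence no admissible transformation of its geodesic distance has negative type. This holds however small $\sigma$ is, and even when $\mathcal M_0$ is a round sphere. The noisy density is at least $ct^{d_0/2}$ at depth $t$, so (A2) holds with $d'=p+d_0/2$.

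*Fish bowls and swiss rolls.* For $d\ge3$, a proper cap of $S^d$ has negative type in its own geodesic distance exactly when it is no larger than a hemisphere. Sufficiency is the known result for the sphere [16], and necessity is Theorem 3.1. A swiss roll of dimension $d\ge3$ is isometric to its flat parameter domain. If that domain is porous, the roll has negative type exactly when the domain is convex.

*Dimension two.* Attach a flat half-strip to each edge of a simple polygon and a flat sector of angle $\pi$ at each vertex. The polygon becomes a convex subset of a nonpositively curved plane, so it embeds isometrically in $L^1$ by [4] and has negative type. The restriction $p\ge3$ in Theorem 3.2(a) is therefore sharp. In particular, a planar L-shaped region has negative type, while its product with any nondegenerate interval does not.

## 5. Discussion

### 5.1. Changing the metric

Chu and Dai suggest that other metrics or kernels could be used in their test. Our results show that passing to a power or a standard kernel of the geodesic distance cannot restore consistency when a smooth boundary is non-convex. A small bandwidth does not help, because the obstruction occurs at arbitrarily small scales. Constructions that are Hilbertian by design are not affected. These include the diffusion distance mentioned in [6] and the ambient kernel of Cheng and Xie [5] when it is positive definite.

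### 5.2. Scope

The alternatives in Theorem 3.3(a) are general densities on the support. We do not claim that they arise by convolving two latent laws with one common noise law. Theorem 3.4 keeps $p$ and $\sigma$ fixed, and the sample fills space only at speed $\sigma\sqrt{\log N}$. It is thus compatible with the finite-sample gains reported in [6]. We do not know whether porosity can be dropped from Theorem 3.2(a), or whether Theorem 3.2(b) holds for $3\le p\le5$.

## Appendix

### Technical details

**Lemma A.1.** *Let $\bar\rho$ be the distance of a smooth metric in normal coordinates at $0\in\mathbb R^d$. Let $\chi\in C_c^\infty(\mathbb R^{d-1})$, let $A>0$, and let $\psi\ge0$ be nondecreasing and satisfy (3). For $|\bar x|\le AL$ and $|x_d|\le AL^2$, put*

$$I(s)=\int\psi\big(\bar\rho(x,(\bar y,s))\big)L^{1-d}\chi(\bar y/L)\,d\bar y.$$

*If $k=d+2$ and $s_0,\dots,s_k$ are equally spaced points of $[-AL^2,AL^2]$, then for small $L$, uniformly in $x$,*

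$$\Big|\sum_{j=0}^k(-1)^j\binom kjI(s_j)\Big|\le CL^{d-1}\psi(L^2).$$

*Proof.* Put $\varepsilon=2AL^2$ and split the integral with a smooth dyadic partition of unity in $|\bar y-\bar x|$. By (3), the piece supported on $|\bar y-\bar x|\le2\varepsilon$ contributes at most $C(\varepsilon/L)^{d-1}\psi(\varepsilon)$.

Each other piece $I_t$ is supported on $t/2\le|\bar y-\bar x|\le2t$, where $t=2^i\varepsilon\le CL$. Substitute $\bar y=\bar x+tv$ and $s=x_d+tu$, so that $|u|\le1$. As $L\to0$, the function

$$R(v,u)=t^{-1}\bar\rho(x,x+t(v,u))$$

converges to $(|v|^2+u^2)^{1/2}$ in $C^\infty$ on compact subsets of $\{v\ne0\}$, uniformly in $x$ and $t$. In polar coordinates for $v$, we may therefore use $R$ as the radial variable. This gives

$$I_t(s)=(t/L)^{d-1}\int_0^3\psi(tR)\,Q(R,u)\,dR,$$

where the derivatives of $Q$ are bounded uniformly in $x$, $t$ and $L$.

Hence $|I_t^{(k)}|\le C(t/L)^{d-1}t^{-k}\psi(3t)$. By (3), the $k$-th difference of $I_t$ is at most

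$$C(\varepsilon/L)^{d-1}(\varepsilon/t)^{k-d-1}\psi(\varepsilon).$$

Since $k-d-1=1$, these bounds are summable over the dyadic values of $t$. Finally, $\psi(\varepsilon)\le C\psi(L^2)$ by (3). □

**Lemma A.2.** *If the boundary of a smooth Riemannian manifold is convex, then every point has a neighborhood on which $\rho$ has strong negative type.*

*Proof.* Near an interior point, $\rho$ is the distance $\bar\rho$ of a smooth metric on a ball. We check that $\rho=\bar\rho$ near a boundary point as well. Let $\phi$ be the signed distance to the boundary, positive outside. Convexity gives $\nabla^2\phi\ge0$ on the boundary, hence $\nabla^2\phi\ge-C|\phi|$ nearby. Suppose a geodesic of the extension has an excursion outside $\mathcal M$ of length $l$, on which $\phi$ has maximum $\phi_0>0$. Then $\phi_0\le Cl^2\phi_0$, which is impossible for small $l$.

The rest is a perturbation of (1). Dilate a normal coordinate ball of radius $\delta$ to unit size. The rescaled distance is

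$$\rho_\delta(x,y)=\{(x-y)^\top G_\delta(x,y)(x-y)\}^{1/2},$$

where $G_\delta\to I$ in $C^\infty$ on compact sets as $\delta\to0$. Take a smooth cutoff $\chi$ equal to one on the unit ball, and put

$$K_\delta(x,z)=\chi(x)\chi(x-z)\{\rho_\delta(x,x-z)-|z|\}.$$

Then $|\partial_x^a\partial_z^bK_\delta|\le o(1)|z|^{1-|b|}$ for all multi-indices $a,b$. By dyadic decomposition, the Fourier transform of $K_\delta$ in $z$ is a symbol of order $-d-1$ whose seminorms tend to zero. The corresponding operator from $H^{-(d+1)/2}$ to $H^{(d+1)/2}$ therefore has norm $o(1)$ [21, Chapter VI].

For a signed measure $\eta$ of mass zero on the unit ball, (1) now gives

$$|\mathcal E_{\rho_\delta}(\eta)-\mathcal E_{|\cdot|}(\eta)|\le o(1)\|\eta\|_{H^{-(d+1)/2}}^2\le o(1)\,\mathcal E_{|\cdot|}(\eta).$$

Thus, for small $\delta$, $\mathcal E_{\rho_\delta}(\eta)>0$ for all such $\eta\ne0$. □

The next lemma is a version of the classical fact that convexity of a connected open set is a local property of its boundary.

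**Lemma A.3.** *Let $\mathcal M$ be a non-convex domain. After a rigid motion, $0\in\partial\mathcal M$, and the inclusion (6) holds with $B(0,10)$ replaced by some ball about the origin.*

*Proof.* Let $\Omega=\operatorname{int}\mathcal M$, which is not convex. Choose $x\in\Omega$ such that the open set $\{y\in\Omega:[x,y]\subset\Omega\}$ is not all of $\Omega$. By connectedness, this set has a boundary point $y\in\Omega$. The segment $[x,y]$ contains a point $q\notin\Omega$.

Choose $\delta$ so that $B(x,4\delta)$ and $B(y,4\delta)$ lie in $\Omega$. Choose $y'$ with $|y'-y|<\delta/4$ and $[x,y']\subset\Omega$, and take coordinates in which $[x,y']=\{(t,0):|t|\le l\}$.

Minimize $|z|/(1+t^2/l^2)$ over the points $(t,z)\notin\Omega$ with $|t|\le l$. Comparison with $q$ shows that the minimum $s$ lies in $(0,\delta/4)$. A minimizer $o$ has $|z|\le\delta/2$. It therefore has $|t|<l$, since it lies outside the two balls.

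Near $o$, the set $\{|z|<s(1+t^2/l^2)\}$ is contained in $\Omega$ and has a smooth boundary through $o$. That boundary has strictly negative normal curvature along the meridian, with respect to the inward normal. Take $o$ as the origin, the meridian tangent as the $t$-axis and the inward normal as the $z_p$-axis. Taylor's theorem and Young's inequality give the inclusion. □

**Lemma A.4.** *Let $\mathcal M$ be a porous domain with $0\in\partial\mathcal M$ that satisfies (6). There are a sequence $\varepsilon\to0$ and a lower semicontinuous $W:\mathbb R^{p-1}\to[0,\infty]$, zero on $\{v_p\ge0\}$ and infinite on an open ball, such that (7) holds boundedly on bounded sets.*

*Proof.* Let $B(q_j,c|q_j|)$ be the balls given by porosity at the origin. Let $\varepsilon$ run through the values $|q_j|$, and pass to a subsequence along which $q_j/\varepsilon\to(t^*,v^*)$. Put $\delta=\varepsilon^{1/3}$. By (6), for each fixed $R$ the two cylinders $\{\delta\le\pm t\le2,\ |z|\le R\varepsilon\}$ eventually lie in the interior. Define

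$$W_\varepsilon(v,\tilde v)=\varepsilon^{-2}\{\rho((-\delta,\varepsilon v),(\delta,\varepsilon\tilde v))-2\delta\}\ge0,$$

with value $+\infty$ if an endpoint is outside $\mathcal M$.

Along a further subsequence, $W_\varepsilon$ has a lower semicontinuous $\Gamma$-limit [8, Theorem 8.5]. This means that the limit at a point is at most $\liminf W_\varepsilon$ along every sequence converging to that point, and equals $\lim W_\varepsilon$ along some such sequence.

Suppose a path between these endpoints has length at most $2\delta+C\varepsilon^2$. Each point $(t,z)$ on it satisfies

$$|z-\varepsilon v|^2\le(2\delta+C\varepsilon^2)^2-4\delta^2=o(\varepsilon^2). \tag{14}$$

The $\Gamma$-limit is therefore infinite off the diagonal. Let $W(v)$ be its value at $(v,v)$.

The path crosses the hyperplane through $q_j$ orthogonal to the $t$-axis, and it must avoid $B(q_j,c\varepsilon)$. Hence (14) gives $W=\infty$ on $B(v^*,c)$. If $v_p>0$, the straight segment from $(-\delta,\varepsilon v)$ to $(\delta,\varepsilon v)$ eventually lies in $\mathcal M$ by (6), so $W(v)=0$. Lower semicontinuity extends this to $v_p=0$.

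Now let $x,y$ range over a bounded set. The broken line from $(-a,\varepsilon x)$ to $(b,\varepsilon y)$ through $(-\delta,\varepsilon e_p)$ and $(\delta,\varepsilon e_p)$ lies in $\mathcal M$. It shows that the left side of (7) lies in $[0,C]$. Nearly minimizing paths therefore stay within $O(\varepsilon)$ of the $t$-axis.

Split such a path where it crosses $t=-\delta$ and $t=\delta$, and straighten the two outer pieces inside the cylinders. For every sufficiently large fixed $R$, the left side of (7) equals

$$\inf_{|v|,|\tilde v|\le R}\Big\{\frac{|x-v|^2}{2a}+W_\varepsilon(v,\tilde v)+\frac{|y-\tilde v|^2}{2b}\Big\}+o(1).$$

By the two properties of the $\Gamma$-limit, this converges to

$$\min_v\Big\{\frac{|x-v|^2}{2a}+\frac{|y-v|^2}{2b}+W(v)\Big\}.$$

Completing the square gives (7). □
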